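\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{summary}{Summary of the Main Result}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Dimension-Independent MCMC Sampling with Non-Gaussian Priors and Unbounded Log-Likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Metropolis-Hastings algorithm with a prior-reversible proposal inherits the spectral gap of that proposal if the likelihood is bounded above and away from zero. We show that the infimum and the supremum of the likelihood can be replaced by two of its quantiles under the prior. The resulting bound is explicit, applies to every prior and every reversible proposal with a spectral gap, and does not need a lazy chain. Its only hypothesis is that the acceptance probability exceeds the probability with which the proposal stays in a set of small prior mass. For every proposal this threshold is optimal up to a factor of two. We also prove a tensorisation theorem which bounds the threshold for a series prior by a one-dimensional quantity. This gives dimension-independent spectral gaps without any regularity of the likelihood. The critical acceptance probability is $0$ for the standard proposals for uniform and gamma priors, and exactly $1/2$ for componentwise random walk Metropolis proposals for Besov priors with exponent greater than one.
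\end{abstract}

\section{Introduction}

In a Bayesian inverse problem the unknown is typically a function. The posterior $\mu$ on the state space $X$ is known through its density with respect to the prior $\mu_0$,
\begin{equation}\label{eq:target}
\mu=\frac{L}{Z}\,\mu_0,\qquad L\ge0,\qquad 0<Z=\mu_0(L)<\infty .
\end{equation}
If a proposal kernel $Q$ is reversible with respect to $\mu_0$, the Metropolis-Hastings kernel $P$ accepts a move from $x$ to $y$ with probability $1\wedge L(y)/L(x)$. This rule makes sense in any dimension. The question is whether good convergence properties of $Q$ survive the accept-reject step.

Vollmer \cite{V} proved that they do if
\begin{equation}\label{eq:bounded}
0<L_\star\le L\le L^\star<\infty .
\end{equation}
His main theorem states that the upper spectral gap of $P$ lies between $(L_\star/L^\star)^4$ and $(L^\star/L_\star)^3$ times that of $Q$, so that a lazy version of $P$ has an $L^2$-spectral gap. Nothing else is assumed about $\mu_0$ or $Q$, which makes the theorem suitable for non-Gaussian priors. However, \eqref{eq:bounded} usually fails when the prior has unbounded support.

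The closest later work is that of Kim and Rao \cite{KR}. They observe that both exponents can be reduced to one by the argument of \cite{HS,MP}. Their main theorem allows $L_\star=0$ if $L$ is positive and bounded above. It assumes a drift condition for $Q$, that the probability of leaving $\{L>r\}$ vanishes uniformly as $r\to0$, and that the rejection probability on $\{L\le r\}$ does so too. They leave the extension from the upper gap to the full $L^2$-spectral gap open, except for positive proposals.

Other results use more structure. The weak Harris theorem gives dimension-independent gaps for autoregressive proposals when $\log L$ is locally Lipschitz and satisfies a tail condition, see \cite{HSV} for Gaussian and \cite{HJ} for non-Gaussian priors. The bounds in \cite{ALPW,Direct} start from an isoperimetric or Poincar\'e inequality for the posterior itself.

In this article we keep the generality of \cite{V} and remove both bounds in \eqref{eq:bounded}. Our result implies the main theorem of \cite{KR} with two of its three assumptions deleted, and it covers the full $L^2$-spectral gap.

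\subsection{Outline}
Section \ref{sec:summary} summarises the main result, and Section \ref{sec:series} describes its consequences for series priors. Section \ref{sec:review} collects known facts about Dirichlet forms. In Section \ref{sec:gaps} we prove the main theorem and show that its hypothesis is close to optimal. Section \ref{sec:app} treats uniform, gamma and Besov priors and an elliptic inverse problem. The tensorisation theorem used there is proved in Appendix \ref{sec:appendix}.

\subsection{$L^2$-Spectral Gaps and an Overview of the Main Result}\label{sec:summary}
Let $K$ be a Markov kernel which is reversible with respect to a probability measure $\pi$. We write $\lambda_{\min}(K)$ and $\lambda_{\max}(K)$ for the ends of its spectrum on the space $L^2_0(\pi)$ of centred functions, which we always assume to be non-trivial. We set
\[
\gap(K)=1-\lambda_{\max}(K),\qquad \beta(K)=\max\{\lambda_{\max}(K),-\lambda_{\min}(K)\}.
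\]
As in \cite{V}, $\gap(K)$ is called the upper spectral gap and $1-\beta(K)$ the $L^2$-spectral gap. Our result involves two further quantities.

\begin{definition}
The \emph{minimal acceptance probability} of $L$ is
\[
a(L)=\essinf_{x:\,L(x)>0}a_L(x),\qquad a_L(x)=\int\Big(1\wedge\frac{L(y)}{L(x)}\Big)Q(x,dy).
\]
The \emph{retention profile} of $Q$ is
\[
\kappa(v)=\sup\Big\{\frac1{\mu_0(S)}\int_SQ(x,S)\,\mu_0(dx):\ 0<\mu_0(S)\le v\Big\},
\]
where $\sup\emptyset=0$. We put $\kappa_0=\lim_{v\downarrow0}\kappa(v)$.
\end{definition}

The profile does not depend on the likelihood. It is the largest probability with which the proposal, started from the prior conditioned on a set of mass at most $v$, stays in that set.

\begin{summary}
Let $\gamma=1-\beta(Q)>0$, and suppose that $0<s\le L\le t$ outside a set of prior mass $\delta$. If $a(L)>\kappa(4\delta/\gamma)$, then
\[
1-\beta(P)\ \ge\ \frac{s}{68\,t}\,\min\Big\{\gamma,\ \frac{\big(a(L)-\kappa(4\delta/\gamma)\big)^2}{a(L)}\Big\}.
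\]
\end{summary}

On the exceptional set, $L$ may be unbounded or zero, and this set may carry most of the posterior mass. The full statement, Theorem \ref{thm:main}, is stronger in two ways. It disregards rejections caused by the variation of $L$ within $[s,t]$, and it includes a corresponding upper bound.

\subsection{Series Priors and Tensorised Proposals}\label{sec:series}
Many priors are laws of random series with i.i.d.\ coefficients $u_j\sim\nu$. In terms of the coefficients the prior is $\nu^{\otimes J}$ with $J\in\mathbb N\cup\{\infty\}$. The recipe of \cite{V} is to apply a $\nu$-reversible kernel $q$ to every coefficient, that is, to propose from $Q_J=q^{\otimes J}$. Then $\beta(Q_J)=\beta(q)$.

To use our result we also need to control the retention profile uniformly in $J$. Hypercontractivity would do this, but it fails for natural proposals for gamma and Besov priors. Theorem \ref{thm:tensor} shows that an $L^2$-version of $\kappa_0$ tensorises exactly, assuming only $\beta(q)<1$.

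\section{Review of Dirichlet Forms for Metropolis-Hastings Algorithms}\label{sec:review}
We fix $Q$ and write $P_L$ for the Metropolis-Hastings kernel when the likelihood needs to be displayed. By reversibility, $M(dx,dy)=\mu_0(dx)Q(x,dy)$ is a symmetric measure. We define
\[
\E_L(f)=\frac12\int\big(L(x)\wedge L(y)\big)\big(f(x)-f(y)\big)^2M(dx,dy),\qquad
\|f\|_L^2=\int f^2L\,d\mu_0 ,
\]
and omit the subscript if $L\equiv1$. Since $\E_L(f)=Z\langle f,(I-P_L)f\rangle_\mu$, we have
\begin{equation}\label{eq:var}
\gap(P_L)=\inf_f\frac{\E_L(f)}{\inf_{c\in\mathbb R}\|f-c\|_L^2},
\end{equation}
where $f$ ranges over the non-constant elements of $L^2(\mu)$. The next two lemmas are known. For the first see \cite{HS,MP,KR}; the second is a spectral form of \cite[Proposition 5.1]{RT}.

\begin{lemma}\label{lem:compare}
If $s\ell\le L\le t\ell$ with $0<s\le t$, then $\frac st\gap(P_\ell)\le\gap(P_L)\le\frac ts\gap(P_\ell)$.
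\end{lemma}
\begin{proof}
The numerator and the denominator in \eqref{eq:var} each lie between $s$ and $t$ times their counterparts for $\ell$.
\end{proof}

\begin{lemma}\label{lem:necessary}
If $\mu_0$ has no atoms, then $\gap(P_L)\le a(L)$.
\end{lemma}
\begin{proof}
Let $b>a(L)$. The set $\{a_L<b\}$ has subsets $S$ of arbitrarily small positive posterior mass. For $f=\one_S$ the quotient in \eqref{eq:var} is at most $b/(1-\mu(S))$.
\end{proof}

\section{$L^2$-Spectral Gaps without Bounds on the Likelihood}\label{sec:gaps}
Throughout this section we assume that
\[
\gamma:=1\wedge\gap(Q)>0 .
\]
We would like to use the gap of $Q$ on the set $G=\{s\le L\le t\}$ and the acceptance probability on its complement. The obstacle is that $Q$ restricted to $G$ need not have a gap, however small $\mu_0(G^c)$ is, because parts of $G$ can be cut off. We therefore replace $\one_G$ by a function which fades out these parts. Before constructing it, we treat the lower end of the spectrum and functions with small support.

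\subsection{The Lower End of the Spectrum}
Rudolf and Ullrich \cite{RU} showed that $P$ is a positive operator if $Q$ is, using the decomposition into level sets
\begin{equation}\label{eq:layer}
L(x)\wedge L(y)=\int_0^\infty\one_{\{L>r\}}(x)\,\one_{\{L>r\}}(y)\,dr .
\end{equation}
The same idea makes lazy chains unnecessary whenever $\lambda_{\min}(Q)>-1$.

\begin{lemma}\label{lem:bottom}
For every likelihood, $\lambda_{\min}(P_L)\ge\lambda_{\min}(Q)$.
\end{lemma}
\begin{proof}
Since $Q1=1$, the inequality $\langle g,Qg\rangle\ge\lambda_{\min}(Q)\|g\|^2$ holds on all of $L^2(\mu_0)$. Let $f\in L^2(\mu)$ and $f_r=f\one_{\{L>r\}}$. Rejections contribute a non-negative term to $\langle f,P_Lf\rangle_\mu$. Dropping it and using \eqref{eq:layer} gives
\[
Z\langle f,P_Lf\rangle_\mu\ge\int_0^\infty\langle f_r,Qf_r\rangle\,dr
\ge\lambda_{\min}(Q)\int_0^\infty\|f_r\|^2dr=\lambda_{\min}(Q)\|f\|_L^2 .\qedhere
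\]
\end{proof}

\subsection{Sets of Small Prior Mass}
The support in the next lemma is small under the prior. Its posterior mass is not assumed to be small.

\begin{lemma}\label{lem:small}
Suppose that $a=a(L)>\kappa=\kappa(v)$. If $u\in L^2(\mu)$ and $\mu_0(u\ne0)\le v$, then
\[
\E_L(u)\ge\frac{(a-\kappa)^2}{2a}\,\|u\|_L^2 .
\]
\end{lemma}
\begin{proof}
The symmetric measure $W(dx,dy)=(L(x)\wedge L(y))M(dx,dy)$ has marginal $w=a_LL\mu_0\ge aL\mu_0$. Let $\mu_0(S)\le v$ and $S_r=S\cap\{L>r\}$. By \eqref{eq:layer},
\[
W(S\times S)=\int_0^\infty M(S_r\times S_r)\,dr\le\kappa\int_0^\infty\mu_0(S_r)\,dr=\kappa\int_SL\,d\mu_0\le\frac\kappa a\,w(S).
\]
Hence $W(S\times S^c)\ge(1-\kappa/a)w(S)$. We continue as in the proof of Cheeger's inequality \cite{LS}. Taking $S=\{u^2>r\}$, integrating over $r$ and applying the Cauchy-Schwarz inequality, we obtain
\begin{equation}\label{eq:cheeger}
\Big(1-\frac\kappa a\Big)\int u^2dw\le\frac12\int|u(x)^2-u(y)^2|\,dW
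\le\E_L(u)^{1/2}\Big(\frac12\int\big(u(x)+u(y)\big)^2dW\Big)^{1/2}.
\end{equation}
The last bracket is at most $2\int u^2dw$. Therefore $\E_L(u)\ge\frac12(1-\kappa/a)^2\int u^2dw$, and $\int u^2dw\ge a\|u\|_L^2$.
\end{proof}

\subsection{Removing an Exceptional Set}
The following lemma is the key step. It is a spectral counterpart of expander pruning \cite{SW}, where the conductance of a damaged graph is restored by deleting a few more vertices. Passing through conductance would square the gap. We avoid this by using a weight instead of a set, together with the classical ground state transform.

\begin{lemma}\label{lem:prune}
Let $G$ be measurable with $\mu_0(G^c)=\delta$. There is a measurable function $0\le\psi\le\one_G$ with $\mu_0(\psi<1/2)\le4\delta/\gamma$ which has the following property. If $f\one_G\in L^2(\mu_0)$ and $\mu_0(\psi f)=0$, then
\begin{equation}\label{eq:prune}
\E(\psi f)\le\int_{G\times G}\big(f(x)-f(y)\big)^2M(dx,dy).
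\end{equation}
\end{lemma}
\begin{proof}
Put $\theta=1-\gamma/2$ and define
\[
\psi_0=\one_G,\qquad \psi_{n+1}=\psi_n-d_n,\qquad d_n=(\theta\psi_n-Q\psi_n)_+ .
\]
By induction $0\le d_n\le\psi_n$, so $\psi_n$ decreases pointwise to some $\psi$ with $0\le\psi\le\one_G$. As $d_n\to0$ and $Q\psi_n\to Q\psi$ pointwise, we have
\begin{equation}\label{eq:sub}
Q\psi\ge\theta\psi .
\end{equation}

To see that little mass is lost, consider
\[
F(g)=\E(g)+\frac\gamma2\,\mu_0(1-g^2)=\frac\gamma2+\theta\|g\|^2-\langle g,Qg\rangle .
\]
Since $\langle d_n,\theta\psi_n-Q\psi_n\rangle=\|d_n\|^2$, we get
\[
F(\psi_{n+1})-F(\psi_n)=-2\|d_n\|^2+\theta\|d_n\|^2-\langle d_n,Qd_n\rangle\le0 .
\]
By bounded convergence and $\gamma\le1$,
\[
\frac{3\gamma}8\,\mu_0(\psi<1/2)\le F(\psi)\le F(\one_G)=M(G\times G^c)+\frac{\gamma\delta}2\le\frac{3\delta}2 .
\]
This is the first assertion.

Now let $h=\psi f$ be centred, so that $\gamma\|h\|^2\le\E(h)$. Expanding the square and using \eqref{eq:sub} yields
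\begin{align*}
\frac12\int\psi(x)\psi(y)\big(f(x)-f(y)\big)^2dM&=\int f^2\psi\,Q\psi\,d\mu_0-\langle h,Qh\rangle\\
&\ge\theta\|h\|^2-\langle h,Qh\rangle=\E(h)-\frac\gamma2\|h\|^2\ge\frac12\E(h).
\end{align*}
Because $\psi(x)\psi(y)\le\one_G(x)\one_G(y)$, this proves \eqref{eq:prune}.
\end{proof}

\subsection{Main Result}
For $0<s\le t<\infty$ we divide out the variation of $L$ within $[s,t]$ and set
\begin{equation}\label{eq:ell}
\ell=\frac{L}{\min\{\max\{L,s\},t\}} .
\end{equation}
As functions of $L$, the quantity $\ell$ is non-decreasing and $\ell/L$ is non-increasing. Every move is therefore at least as likely to be accepted for $\ell$ as for $L$, and $a(\ell)\ge a(L)$.

\begin{theorem}\label{thm:main}
Let $Q$ be reversible with respect to $\mu_0$ with $\gamma=1\wedge\gap(Q)>0$, and let $P$ be the Metropolis-Hastings kernel for an arbitrary target \eqref{eq:target}. For $0<s\le t<\infty$ and $\ell$ as in \eqref{eq:ell}, put
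\[
\delta=\mu_0\big(L\notin[s,t]\big),\qquad a=a(\ell),\qquad\kappa=\kappa(4\delta/\gamma).
\]
\begin{enumerate}
\item[(i)] If $a>\kappa$, then
\[
\gap(P)\ge\frac{s}{68\,t}\min\Big\{\gamma,\frac{(a-\kappa)^2}{a}\Big\},\qquad
1-\beta(P)\ge\frac{s}{68\,t}\min\Big\{1-\beta(Q),\frac{(a-\kappa)^2}{a}\Big\}.
\]
\item[(ii)] If $a\ge2\kappa$ and $\mu_0$ has no atoms, then
\[
\frac{s}{196\,t}\min\{\gamma,a\}\le\gap(P)\le\frac{196\,t}{s}\min\{\gamma,a\}.
\]
\end{enumerate}
\end{theorem}

The version in Section \ref{sec:summary} follows because $\kappa(\cdot)$ is non-decreasing and $(a-\kappa)^2/a$ increases with $a$ for $a>\kappa$.

\begin{proof}
We have $s\ell\le L\le t\ell$, so by Lemma \ref{lem:compare} it suffices to estimate $\gap(P_\ell)$. Note that $\ell=1$ on $G=\{s\le L\le t\}$. Let $\psi$ be the function provided by Lemma \ref{lem:prune}. In both cases $\kappa<1$. This forces $4\delta/\gamma<1$, and hence $\mu_0(\psi)>0$.

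(i) Put $\Lambda=(a-\kappa)^2/a$ and let $\|f\|_\ell<\infty$. After subtracting a constant from $f$, we may assume that $h=\psi f$ satisfies $\mu_0(h)=0$. By \eqref{eq:prune},
\begin{equation}\label{eq:h}
\gamma\|h\|^2\le\E(h)\le2\,\E_\ell(f).
\end{equation}
The function $h$ vanishes outside $G$. If $h(x)\ne h(y)$, then one of the two points lies in $G$ and $\ell(x)\wedge\ell(y)\le1$. Thus
\begin{equation}\label{eq:hell}
\|h\|_\ell=\|h\|,\qquad\E_\ell(h)\le\E(h).
\end{equation}

The part of $f$ which $h$ does not control is
\[
u=(|f|-2|h|)_+=(1-2\psi)_+|f| .
\]
It vanishes outside $\{\psi<1/2\}$, a set of prior mass at most $4\delta/\gamma$. Moreover,
\[
|u(x)-u(y)|\le|f(x)-f(y)|+2|h(x)-h(y)| ,
\]
so \eqref{eq:h} and \eqref{eq:hell} give $\E_\ell(u)^{1/2}\le(1+2\sqrt2)\,\E_\ell(f)^{1/2}$. Lemma \ref{lem:small}, applied to $\ell$, gives $\|u\|_\ell^2\le2\E_\ell(u)/\Lambda$. Since $|f|\le2|h|+u$, we arrive at
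\begin{equation}\label{eq:split}
\|f\|_\ell\le2\|h\|+\frac{4+\sqrt2}{\sqrt\Lambda}\,\E_\ell(f)^{1/2}
\le\Big(\frac{2\sqrt2}{\sqrt\gamma}+\frac{4+\sqrt2}{\sqrt\Lambda}\Big)\E_\ell(f)^{1/2}.
\end{equation}
As $(4+3\sqrt2)^2<68$, it follows from \eqref{eq:var} that $\gap(P_\ell)\ge\min\{\gamma,\Lambda\}/68$. This proves the first bound. The second follows because $\gamma\ge1-\beta(Q)$ and, by Lemma \ref{lem:bottom}, $1+\lambda_{\min}(P)\ge1-\beta(Q)$.

(ii) Lemma \ref{lem:necessary} gives $\gap(P_\ell)\le a$, so we may assume that $a>0$. Then $\Lambda\ge a/4$, and the lower bound follows from \eqref{eq:split} since $8+4\sqrt2<14$.

It remains to show that $\gap(P_\ell)\le196\gamma$. This is clear if $\gamma\ge1/196$. Otherwise, take $\gamma<\gamma'<1/196$ and a non-constant $f\in L^2(\mu_0)$ with $\E(f)\le\gamma'\operatorname{Var}_{\mu_0}(f)$. Subtract a constant so that $h=\psi f$ is centred; we still have $\E(f)\le\gamma'\|f\|^2$.

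The derivation of \eqref{eq:h} and \eqref{eq:split} applies, with the same $G$ and $\psi$, to any likelihood which equals $1$ on $G$ and has minimal acceptance probability above $\kappa$. We apply it to the constant likelihood $1$, for which $\Lambda=(1-\kappa)^2\ge1/4$. This gives
\[
\E(h)\le2\gamma'\|f\|^2,\qquad\|f\|\le2\|h\|+11\,\E(f)^{1/2}\le2\|h\|+\tfrac{11}{14}\|f\| .
\]
Hence $\|h\|\ge\frac3{28}\|f\|$. The function $h$ is also centred with respect to $\ell\mu_0$. Using it in \eqref{eq:var} together with \eqref{eq:hell}, we find $\gap(P_\ell)\le2(28/3)^2\gamma'<196\gamma'$. Now let $\gamma'\downarrow\gamma$.
\end{proof}

\begin{remark}
Under \eqref{eq:bounded} we may take $s=L_\star$ and $t=L^\star$. Then $\ell\equiv1$ and $P_\ell=Q$, so the numerical constant is not needed, and Lemmas \ref{lem:compare} and \ref{lem:bottom} give
\[
1-\beta(P)\ge\frac{L_\star}{L^\star}\big(1-\beta(Q)\big).
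\]
This is the lower bound suggested in \cite{V}, for the non-lazy chain.
\end{remark}

\begin{remark}\label{rem:KR}
The theorem can be used when nothing is known about $Q$ except its gap. Testing with indicator functions gives $\kappa(v)\le1-\gamma(1-v)$, and therefore
\[
a-\kappa\ge\gamma-(1-a)-4\delta .
\]
For example, let $0<L\le L^\star$ and
\[
e(r)=\esssup_{x:\,L(x)>r}Q(x,\{L\le r\}).
\]
Take $t=L^\star$, so that $\ell=1\wedge L/s$. For almost every $x$ and all rational $0<r<L(x)\wedge s$ we have $a_\ell(x)\ge(1-e(r))\,r/(L(x)\wedge s)$. Hence $1-a\le\sup_{r<s}e(r)$. Since $\delta\to0$ as $s\to0$, we obtain $\gap(P)>0$ as soon as
\[
\limsup_{r\to0}e(r)<\gamma .
\]
Theorem 2 of \cite{KR} assumes $e(r)\to0$, so its drift and rejection assumptions can be dropped. If in addition $\beta(Q)<1$, then $\beta(P)<1$, which settles the question left open there.
\end{remark}

\subsection{The Critical Acceptance Probability}
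We now show that the retention profile is the right quantity for every proposal.

\begin{theorem}\label{thm:threshold}
Suppose that $\gap(Q)>0$.
\begin{enumerate}
\item[(i)] If $L>0$ and $a(L)>\kappa_0$, then $\gap(P_L)>0$.
\item[(ii)] If $0<b<\kappa_0/2$, there is an integrable $L\ge1$ with $a(L)\ge b$ and $\gap(P_L)=0$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), let $s\to0$ and $t\to\infty$ in Theorem \ref{thm:main}, so that $\delta\to0$.

For (ii) we first find sets $S$ of arbitrarily small positive mass such that
\begin{equation}\label{eq:core}
Q(x,S)\ge b\quad\text{for all }x\in S .
\end{equation}
This is the usual passage from average to minimal degree in a graph. There are sets $T_0$ of arbitrarily small mass with $M(T_0\times T_0)>2b\,\mu_0(T_0)$. Let $T_{k+1}=\{x\in T_k:Q(x,T_k)\ge b\}$. The step from $T_k$ to $T_{k+1}$ lowers $M(T_k\times T_k)$ by at most $2b\,\mu_0(T_k\setminus T_{k+1})$, so $M(T_k\times T_k)-2b\,\mu_0(T_k)$ is non-decreasing. Hence $S=\bigcap_kT_k$ has positive mass, and it satisfies \eqref{eq:core}.

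For $n\ge2$ choose $S_n$ satisfying \eqref{eq:core} with $0<\mu_0(S_n)\le2^{-n}/n!$. Let $U_1=X$ and $U_n=\bigcup_{k\ge n}S_k$ for $n\ge2$. Put $L=n!$ on $U_n\setminus U_{n+1}$, which defines an integrable function almost everywhere. From $U_n\setminus U_{n+1}$ the proposal lands in $U_n$ with probability at least $b$ and is then accepted. Thus $a(L)\ge b$. On the other hand,
\[
\E_L(\one_{U_n})\le(n-1)!\,\mu_0(U_n)\le\frac1n\|\one_{U_n}\|_L^2
\]
and $\mu(U_n)\to0$. Therefore $\gap(P_L)=0$.
\end{proof}

\begin{remark}
Let $\mu_0$ have no atoms and let $Q(x,\cdot)=(1-\gamma)\delta_x+\gamma\mu_0$, so that $\kappa_0=1-\gamma$. Then $\E_L$ is $\gamma$ times the Dirichlet form of the independence sampler, and Lemma \ref{lem:necessary} for that sampler gives $\gap(P_L)\le\gamma Z/\esssup L$. Every essentially unbounded $L$ thus has $a(L)\ge\kappa_0$ and no gap, so the threshold in (i) is attained. Taking $L=t$ on a small set and $L=s$ elsewhere shows that the factor $s/t$ in Theorem \ref{thm:main} cannot be improved either.
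\end{remark}

\begin{remark}
Criteria for a spectral gap in terms of small sets or tail norms are due to Gong and Wu \cite{GW}, Miclo \cite{Mi} and Wang \cite{W}. For a single target, part (i) could also be deduced from Lemma \ref{lem:small} and \cite[Theorem 2.1]{W}. That argument gives no value for the gap, and hence no uniformity in the dimension. Under a compactness assumption, the link between the gap and the rejection probability goes back to Atchad\'e and Perron \cite{AP}.
\end{remark}

\section{Application to Series Priors and an Elliptic Inverse Problem}\label{sec:app}

\subsection{Spectral Gaps for Tensorised Proposals}
For a $\pi$-reversible kernel $K$ we define, in terms of the operator norm on $L^2(\pi)$,
\[
\tau_K(v)=\sup_{\pi(S)\le v}\|\one_SK\one_S\|,\qquad\tau(K)=\lim_{v\downarrow0}\tau_K(v).
\]
This is a version of the tail norm in \cite{GW,W}. It is related to the retention profile by
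\begin{equation}\label{eq:kappatau}
\kappa(v)\le\tau_Q(v)\le\sqrt{2\kappa(v)} .
\end{equation}
The first inequality follows by testing with $\one_S$. For the second, let $\|u\|=1$ and $\mu_0(u\neq0)\le v$. Then \eqref{eq:cheeger} with $L\equiv1$ reads $(1-\kappa(v))^2\le1-\langle u,Qu\rangle^2$.

If an operator $K$ is compact, then $\|\one_SK\|\to0$ as $\pi(S)\to0$, because compact subsets of $L^2$ are uniformly square integrable. So compact kernels have $\tau(K)=0$. Infinite tensor powers are not compact, except for the independence proposal. Nevertheless, they have the same value of $\tau$ as their factors.

\begin{theorem}\label{thm:tensor}
Let $q$ be reversible with respect to $\nu$ with $\beta(q)<1$, and let $Q_J=q^{\otimes J}$. Then
\[
\lim_{v\downarrow0}\ \sup_{1\le J\le\infty}\tau_{Q_J}(v)=\tau(q).
\]
\end{theorem}
\begin{proof}
This is proved in Appendix \ref{sec:appendix}.
\end{proof}

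We call a family of likelihoods $L_J>0$ \emph{tight} if the laws of $\log L_J$ under $\nu^{\otimes J}$ are tight. This holds, for instance, if $L_J$ converges in prior probability to a positive likelihood $L_\infty$. Let $P_J$ be the Metropolis-Hastings kernel with proposal $Q_J$ and likelihood $L_J$.

\begin{corollary}\label{cor:dim}
Suppose that $\beta(q)<1$ and that $(L_J)$ is tight. Then
\[
\inf_Ja(L_J)>\tau(q)\quad\Longrightarrow\quad\inf_J\big(1-\beta(P_J)\big)>0 .
\]
If $\tau(q)=0$ and $\nu$ has no atoms, the converse holds as well.
\end{corollary}
\begin{proof}
Let $\tau(q)<\theta<a_0=\inf_Ja(L_J)$. By Theorem \ref{thm:tensor} and \eqref{eq:kappatau}, there is $v>0$ at which the retention profile of every $Q_J$ is at most $\theta$. By tightness there are $s$ and $t$ with $\nu^{\otimes J}(L_J\notin[s,t])\le v(1-\beta(q))/4$ for all $J$. Theorem \ref{thm:main} gives
\[
1-\beta(P_J)\ge\frac{s}{68\,t}\min\big\{1-\beta(q),(a_0-\theta)^2\big\}.
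\]
The converse is Lemma \ref{lem:necessary}.
\end{proof}

If $\tau(q)>0$, a positive lower bound on the acceptance probability is not sufficient in general. Indeed, \eqref{eq:kappatau} and Theorem \ref{thm:threshold}(ii) give a counterexample which depends only on the first coefficient.

\subsection{Uniform and Gamma Priors}
Let $\nu=\mathcal U(-1,1)$. The Reflection Random Walk Metropolis algorithms of \cite{V} add to each coefficient a symmetric increment $\epsilon\xi$ with a density and reflect the result at $\pm1$. The functions $\cos(k\pi(x+1)/2)$, $k\ge0$, are invariant under both reflections. They form an orthogonal basis of eigenfunctions of $q$ with eigenvalues $\mathbb E\cos(k\pi\epsilon\xi/2)$. For $k\ge1$ these have modulus less than one, and they tend to zero by the Riemann-Lebesgue lemma. Hence $\beta(q)<1$ and $\tau(q)=0$.

Next let $\nu=\mathrm{Gamma}(m_1+m_2,1)$. The $\nu$-reversible proposal used in \cite{H,HJ} is $x\mapsto Bx+\xi$ with independent $B\sim\mathrm{Beta}(m_1,m_2)$ and $\xi\sim\mathrm{Gamma}(m_2,1)$. It maps $x^k$ to a polynomial with leading term $\mathbb E[B^k]x^k$. Being self-adjoint, it is diagonal in the basis of Laguerre polynomials, with eigenvalues $\mathbb E[B^k]\downarrow0$. Again $\beta(q)<1$ and $\tau(q)=0$. This kernel is not hypercontractive: if $1/p<c<1/2$, it maps $e^{cx}\in L^2(\nu)$ to a function outside $L^p(\nu)$.

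In both cases, Corollary \ref{cor:dim} characterises the tight families with a dimension-independent $L^2$-spectral gap. For the gamma prior, the Lipschitz and growth conditions which \cite{HJ} uses to obtain a gap in a transport semimetric are thus not needed for an $L^2$-spectral gap.

\subsection{Besov Priors}
Let $\nu(dx)\propto e^{-V(x)}dx$ with $V(x)=|x|^\alpha/2$ and $\alpha>1$. Following a suggestion in \cite{V}, we take for $q$ the random walk Metropolis kernel with target $\nu$. We use $\mathcal U(-\epsilon,\epsilon)$ increments with $0<\epsilon\le2/3$.

\begin{corollary}\label{cor:besov}
For this proposal, every tight family with $\inf_Ja(L_J)>1/2$ satisfies $\inf_J(1-\beta(P_J))>0$. On the other hand, there is a tight family with $a(L_J)\ge1/2$ and $\gap(P_J)=0$ for all $J$.
\end{corollary}
\begin{proof}
Write $q=\rho+K$, where $\rho$ is multiplication by the rejection probability of $q$. If $|x|\ge\epsilon/2$, every step in the direction of the origin is accepted. If $|x|<\epsilon/2$, every proposed point $y$ has $V(y)\le1/2$ and is accepted with probability at least $e^{-1/2}$. Hence $0<\rho\le1/2$.

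The map $f\mapsto fe^{-V/2}$ turns $K$ into the operator on $L^2(\mathbb R)$ with the symmetric kernel
\[
k(x,y)=\frac1{2\epsilon}\one_{\{|x-y|<\epsilon\}}\,e^{-|V(x)-V(y)|/2}.
\]
Its restriction to $[-n,n]^2$ is Hilbert-Schmidt. Since $\alpha>1$, we have $\int k(x,y)\,dy\to0$ as $|x|\to\infty$, so the remainder tends to zero in norm by Schur's test. Thus $K$ is compact. It follows that $\tau(q)\le1/2$ and, by Weyl's theorem, that the essential spectrum of $q$ lies in $[0,1/2]$. The eigenvalue $1$ is simple by irreducibility, and $-1$ is not an eigenvalue because $\rho>0$. Hence $\beta(q)<1$, and Corollary \ref{cor:dim} applies.

For the last claim, note that every half-line $S=(x_0,\infty)$ satisfies $q(x,S)\ge1/2$ for $x\in S$. The construction following \eqref{eq:core}, with $b=1/2$, gives $L$ with $a(L)\ge1/2$ and no gap. We take $L_J(u)=L(u_1)$.
\end{proof}

\begin{corollary}\label{cor:lip}
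Suppose that $|\Phi(u)-\Phi(u')|\le\sum_jc_j|u_j-u_j'|$ with $c_j\geq0$ and $0<C=\sum_jc_j<\infty$. Let $L_J(u)=\exp(-\Phi(u_1,\dots,u_J,0,\dots))$. If $\epsilon\le\min\{2/3,1/C\}$, then
\[
\inf_{1\le J\le\infty}\big(1-\beta(P_J)\big)>0 .
\]
\end{corollary}
\begin{proof}
We have $|\log L_J+\Phi(0)|\le Y:=\sum_jc_j|u_j|$, and $\mathbb Ee^{Y}\le\mathbb Ee^{C|u_1|}<\infty$ under the prior by Jensen's inequality. So the $L_J$ are integrable and tight. Each coefficient moves by at most $\epsilon/2$ in expectation. Jensen's inequality therefore gives $a(L_J)\ge e^{-C\epsilon/2}\ge e^{-1/2}>1/2$.
\end{proof}

Here $C$ may be arbitrarily large, $\Phi$ need not be convex, and it may be unbounded in both directions.

\subsection{An Elliptic Inverse Problem}
Let $D$ be a bounded domain and $U=\sum_jw_ju_j\phi_j$, where $\|\phi_j\|_\infty\le1$, $w_j>0$ and $\sum_jw_j<\infty$. We give the $u_j$ the Besov prior above. For non-zero sources $g_1,\dots,g_N\in H^{-1}(D)$ let $p_i\in H_0^1(D)$ solve
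\[
-\nabla\cdot(e^U\nabla p_i)=g_i .
\]
Suppose that the logarithmic energies $\mathcal G_i(u)=\log\langle g_i,p_i\rangle$ are observed with independent Laplace noise of scale $\sigma$. Then $\Phi(u)=\sigma^{-1}\sum_i|y_i-\mathcal G_i(u)|$. From
\[
\langle g_i,p_i\rangle=\sup_{0\neq\varphi\in H^1_0(D)}\frac{\langle g_i,\varphi\rangle^2}{\int_De^U|\nabla\varphi|^2}
\]
we see that $|\mathcal G_i(u)-\mathcal G_i(u')|\le\|U-U'\|_\infty$. Corollary \ref{cor:lip} applies with $c_j=Nw_j/\sigma$. For all data and every noise level it gives a step size for which the $L^2$-spectral gap is bounded below independently of the dimension. Condition \eqref{eq:bounded} fails in this example, for instance whenever $\phi_1\equiv1$.

\section{Conclusion and Open Problems}
We have shown that a Metropolis-Hastings algorithm inherits the $L^2$-spectral gap of any prior-reversible proposal once its acceptance probability exceeds the retention of the proposal on small sets. The likelihood then enters the bound only through this probability and two quantiles. For series priors the threshold can be bounded from a single coefficient.

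Two questions remain. First, Theorem \ref{thm:threshold} only locates the critical acceptance probability of a given proposal in $[\kappa_0/2,\kappa_0]$. It equals $\kappa_0$ in all our examples, but we have no general formula. Second, for Gaussian noise of variance $\sigma^2$ the ratio $s/t$ is typically still exponentially small in $\sigma^{-2}$. This factor cannot be improved for all proposals and likelihoods, so better small-noise bounds have to use the geometry of the forward map or further properties of the proposal.

\appendix
\section{Proof of Theorem \ref{thm:tensor}}\label{sec:appendix}
The case $J=1$ shows that the limit is at least $\tau(q)$. We prove the reverse inequality first for a fixed number of factors. We then use the Hoeffding decomposition to make it uniform in $J$. In this appendix $\|\cdot\|$ denotes the $L^2$-norm, or the operator norm, for the relevant invariant measure.

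\medskip\noindent\emph{Step 1: enlarging a set.}
Let $K$ be $\pi$-reversible and $\eta>0$. For a set $B$ put $B^+=B\cup\{K\one_B>\eta^2\}$. Markov's inequality and the bound $(K(\one_Bf))^2\le K\one_B\cdot K(f^2)$ give
\begin{equation}\label{eq:enlarge}
\pi(B^+)\le(1+\eta^{-2})\pi(B),\qquad\|\one_{(B^+)^c}K\one_B\|\le\eta .
\end{equation}
Hence $\|\one_BK\|=\|K\one_B\|\le\tau_K(\pi(B^+))+\eta$, and so
\begin{equation}\label{eq:onesided}
\lim_{v\downarrow0}\ \sup_{\pi(B)\le v}\|\one_BK\|\le\tau(K).
\end{equation}

\medskip\noindent\emph{Step 2: two factors.}
Let $K_i$ be $\pi_i$-reversible for $i=1,2$. We claim that
\[
\tau(K_1\otimes K_2)\le\max\{\tau(K_1),\tau(K_2)\}.
\]
The operators are self-adjoint and preserve positivity. It is therefore enough to bound
\[
\langle g,(K_1\otimes K_2)g\rangle=\int\big\langle g(x,\cdot),K_2\,g(y,\cdot)\big\rangle\,\pi_1(dx)K_1(x,dy)
\]
for $g\ge0$ with $\|g\|=1$ which vanishes outside a set $S$ of mass at most $v$.

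Put $H(x)=\|g(x,\cdot)\|$. Let $B_0$ be the set of $x$ for which the section $S_x$ has $\pi_2(S_x)>\sqrt v$, so that $\pi_1(B_0)\le\sqrt v$. Define $B_{k+1}=B_k^+$ with respect to $K_1$, and let $n=\lceil\eta^{-2}\rceil$. Since $\|H\|=1$, there is $0\le k<n$ with $\|H\one_{B_{k+1}\setminus B_k}\|\le\eta$. Together with \eqref{eq:enlarge} this gives
\[
\big\langle H\one_{B_k^c},K_1(H\one_{B_k})\big\rangle\le2\eta .
\]
The integrand above is always at most $H(x)H(y)$. If $x,y\notin B_k$, it is at most $\tau_{K_2}(2\sqrt v)H(x)H(y)$. Splitting the integral according to whether $x$ and $y$ lie in $B_k$, we obtain
\[
\langle g,(K_1\otimes K_2)g\rangle\le\tau_{K_1}\big((1+\eta^{-2})^n\sqrt v\big)\|H\one_{B_k}\|^2+\tau_{K_2}(2\sqrt v)\|H\one_{B_k^c}\|^2+4\eta .
\]
The claim follows on letting $v\to0$ and then $\eta\to0$.

\medskip\noindent\emph{Step 3: truncation.}
Fix $\theta>\tau(q)$ and $d\ge1$ with $\beta(q)^d\le\theta$. By Step 2 and \eqref{eq:onesided} there is $v_0\in(0,1)$ such that
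\begin{equation}\label{eq:finite}
\|\one_B\,q^{\otimes k}\|\le\theta\qquad\text{whenever }1\le k\le d\text{ and }\nu^{\otimes k}(B)\le v_0 .
\end{equation}

Let $f\in L^2(\nu^{\otimes J})$ depend on finitely many coordinates; such functions are dense. We use the orthogonal Hoeffding decomposition $f=\sum_If_I$, see \cite[Chapter 8]{OD}. Here $f_I$ belongs to the space $\mathcal H_I$ of functions which depend only on the coordinates in $I$ and are centred in each of them. On functions of these coordinates, the orthogonal projection onto $\mathcal H_I$ is $\Pi_I=\prod_{j\in I}(\mathrm{Id}-\mathbb E_j)$, where $\mathbb E_j$ integrates out coordinate $j$. Its norm on $L^\infty$ is at most $2^{|I|}$. The function $g_I=Q_Jf_I$ lies in $\mathcal H_I$ and satisfies $\|g_I\|\le\beta(q)^{|I|}\|f_I\|$.

For $|I|\le d$ let $A_I=\{|g_I|>v_0^{-1/2}\|f_I\|\}$. This set has mass at most $v_0$, and it is empty for $I=\emptyset$. Define $b_I=\Pi_I(g_I\one_{A_I^c})$ for $|I|\le d$ and $b_I=0$ for $|I|>d$. By \eqref{eq:finite} and the choice of $d$, for every $I$ we have
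\[
b_I\in\mathcal H_I,\qquad|b_I|\le C_0\|f_I\|,\qquad\|g_I-b_I\|\le\theta\|f_I\| ,
\]
where $C_0=2^dv_0^{-1/2}$. By orthogonality, $b=\sum_Ib_I$ satisfies $\|Q_Jf-b\|\le\theta\|f\|$.

\medskip\noindent\emph{Step 4: a fourth moment bound.}
We compare $b$ with a polynomial in independent signs, a device also used in \cite{KLLM}. Let $\zeta_j=\xi_j+\xi_j'+\xi_j\xi_j'$, where the $\xi_j$ and $\xi'_j$ are independent uniform signs. The first four moments of $\zeta_j$ are $0$, $3$, $6$ and $21$. Put
\[
\zeta_I=\prod_{j\in I}\zeta_j,\qquad R=\sum_{|I|\le d}\|f_I\|\,\zeta_I .
\]
If some index belongs to exactly one of $I_1,\dots,I_4$, then $\mathbb E[b_{I_1}\cdots b_{I_4}]$ and $\mathbb E[\zeta_{I_1}\cdots\zeta_{I_4}]$ both vanish. Otherwise the second expectation is at least $1$. Expanding the fourth powers therefore gives $\mathbb Eb^4\le C_0^4\,\mathbb ER^4$.

Bonami's lemma \cite[Chapter 9]{OD} states that $\mathbb ER^4\le9^m(\mathbb ER^2)^2$ for every polynomial $R$ of degree at most $m$ in independent uniform signs. Here $m=2d$ and $\mathbb ER^2\le3^d\|f\|^2$. Thus $\|b\|_{L^4}\le C_1\|f\|$ with $C_1=3^{3d/2}C_0$.

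For any set $S$ of mass at most $v$, H\"older's inequality now gives
\[
\|\one_SQ_Jf\|\le\|Q_Jf-b\|+v^{1/4}\|b\|_{L^4}\le(\theta+C_1v^{1/4})\|f\| .
\]
The constant $C_1$ does not depend on $J$. Letting $v\downarrow0$ and then $\theta\downarrow\tau(q)$ completes the proof. \qed

\begin{thebibliography}{99}
\small
\bibitem{ALPW} C.~Andrieu, A.~Lee, S.~Power and A.~Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.}, 34:4022--4071, 2024.

\bibitem{AP} Y.~F. Atchad\'e and F.~Perron. On the geometric ergodicity of Metropolis-Hastings algorithms. \emph{Statistics}, 41:77--84, 2007.

\bibitem{Direct} \emph{A direct approach to transferring Poincar\'e inequalities from diffusions to Markov chains}. Preprint, arXiv:2612.42881.

\bibitem{GW} F.~Gong and L.~Wu. Spectral gap of positive operators and applications. \emph{J. Math. Pures Appl.}, 85:151--191, 2006.

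\bibitem{HSV} M.~Hairer, A.~M. Stuart and S.~J. Vollmer. Spectral gaps for a Metropolis-Hastings algorithm in infinite dimensions. \emph{Ann. Appl. Probab.}, 24:2455--2490, 2014.

\bibitem{HS} R.~Holley and D.~Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. \emph{J. Stat. Phys.}, 46:1159--1194, 1987.

\bibitem{H} B.~Hosseini. Two Metropolis-Hastings algorithms for posterior measures with non-Gaussian priors in infinite dimensions. \emph{SIAM/ASA J. Uncertain. Quantif.}, 7, 2019. arXiv:1804.07833.

\bibitem{HJ} B.~Hosseini and J.~E. Johndrow. Spectral gaps and error estimates for infinite-dimensional Metropolis-Hastings with non-Gaussian priors. \emph{Ann. Appl. Probab.}, 33, 2023. arXiv:1810.00297.

\bibitem{KLLM} P.~Keevash, N.~Lifshitz, E.~Long and D.~Minzer. Hypercontractivity for global functions and sharp thresholds. \emph{J. Amer. Math. Soc.}, 37:245--279, 2024.

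\bibitem{KR} M.~Kim and V.~Rao. Spectral gap inheritance for Metropolis-Hastings with reversible proposals. Preprint, arXiv:2611.02381, 2026.

\bibitem{LS} G.~F. Lawler and A.~D. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. \emph{Trans. Amer. Math. Soc.}, 309:557--580, 1988.

\bibitem{MP} N.~Madras and M.~Piccioni. Importance sampling for families of distributions. \emph{Ann. Appl. Probab.}, 9:1202--1225, 1999.

\bibitem{Mi} L.~Miclo. On hyperboundedness and spectrum of Markov operators. \emph{Invent. Math.}, 200:311--343, 2015.

\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{RT} G.~O. Roberts and R.~L. Tweedie. Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms. \emph{Biometrika}, 83:95--110, 1996.

\bibitem{RU} D.~Rudolf and M.~Ullrich. Positivity of hit-and-run and related algorithms. \emph{Electron. Commun. Probab.}, 18, no.~49, 2013.

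\bibitem{SW} T.~Saranurak and D.~Wang. Expander decomposition and pruning: faster, stronger, and simpler. In \emph{Proc. 30th ACM-SIAM Symposium on Discrete Algorithms}, 2019.

\bibitem{V} S.~J. Vollmer. Dimension-independent MCMC sampling for inverse problems with non-Gaussian priors. \emph{SIAM/ASA J. Uncertain. Quantif.}, 3:535--561, 2015. arXiv:1302.2213.

\bibitem{W} F.-Y. Wang. Criteria of spectral gap for Markov operators. \emph{J. Funct. Anal.}, 266:2137--2152, 2014. arXiv:1305.4460.
\end{thebibliography}

\end{document}
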